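# Fast Linear Swap Regret Minimization and Calibration Require Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the memory needed to minimize linear swap regret at a polynomial rate on the $d$-dimensional Euclidean ball. With $\widetilde O(d^2)$ bits, a classical algorithm has regret $O(\sqrt{dT})$ after $T$ rounds. We prove that every randomized learner with $O(d^2/\log^4T)$ bits, for a small enough constant, has regret $\Omega(T/\log^2T)$, even against an oblivious adversary. Since $\widetilde O(d)$ bits already give regret $O(T\log\log T/\log T)$, memory between linear and nearly quadratic buys at most a polylogarithmic factor. For calibration of vector forecasts against affine tests, we find the exact rate in this range of memory: it is $\Theta(T/\log T)$, attained by a moving average with a random step size. The lower bounds rest on two ingredients: 1) a tree-indexed Gaussian sequence in which correlations between neighboring time scales cancel; 2) a bound on how well a learner with small memory can apply a hidden rotation to a new vector.

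## 1 Introduction

No-regret learning is a basic tool for sequential prediction and for computing equilibria. The strength of a regret guarantee depends on the deviations to which the learner is compared. *External regret* allows only constant deviations. *Swap regret* allows every function of the learner's action. On high-dimensional convex sets the former is easy to minimize, while the latter can require exponentially many rounds (Daskalakis et al., 2024).

*Linear swap regret* lies between them, and allows every affine map of the action set into itself. It arises in the study of learners that resist manipulation (Mansour et al., 2022), and it leads to linear correlated equilibria. It can be minimized at a $\sqrt T$ rate (Gordon et al., 2008), and recent algorithms do so in polynomial time on general convex sets (Daskalakis et al., 2025; Anagnostides et al., 2026).

These algorithms all maintain a $d\times d$ matrix, whereas gradient descent controls external regret with a single vector. The reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) store only a few vectors, but their average regret decays logarithmically in $T$. Vector forecasting has the same divide. Calibration against affine tests is achievable at a $\sqrt T$ rate by storing a matrix of residuals, while the known methods that store a few vectors converge logarithmically.

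Sketching removes a quadratic memory cost in many other problems. This raises the following question: can a learner with subquadratic memory achieve a polynomial rate for linear swap regret, or for affine calibration?

**Contributions.** We answer this question negatively for both problems. Our lower bounds allow unlimited computation and free access to random bits.

- For linear swap regret on the unit ball, every learner with at most $cd^2/\log^4T$ bits has expected regret $\Omega(T/\log^2T)$ on some fixed sequence (Theorem 1). Hence any guarantee of the form $\mathrm{poly}(d)\,T^{1-\alpha}$ needs $\widetilde\Omega(d^2)$ bits. This matches the known algorithms up to logarithmic factors.
- For affine calibration, the minimax error is $\Theta(T/\log T)$ for every memory size between $Cd\log(dT)$ and $cd^2/\log^4T$ (Theorem 2). It falls to $O(\sqrt{dT})$ with $O(d^2\log(dT))$ bits.
- Both lower bounds follow from one construction: a random sequence, together with a hidden affine map that improves on every small-memory learner, in expectation, in every round. Section 3 describes the ideas.

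### 1.1 Additional Related Work

Table 1 compares the bounds that are most relevant here.

| Objective | Result | Bound | Memory (bits) |
|---|---|---|---|
| External regret | Zinkevich (2003) | $O(\sqrt T)$ | $\widetilde O(d)$ |
| Linear swap regret | Gordon et al. (2008) | $O(\sqrt{dT})$ | $\widetilde O(d^2)$ |
| | Dagan et al. (2024); Peng and Rubinstein (2024) | $O(T\log\log T/\log T)$ | $\widetilde O(d)$ |
| | **Lower bound (this work)** | $\Omega(T/\log^2T)$ | $\le cd^2/\log^4T$ |
| Affine calibration | Kakade and Foster (2004); Vovk et al. (2005) | $O(\sqrt{dT})$ | $\widetilde O(d^2)$ |
| | **Algorithm 1 (this work)** | $O(T/\log T)$ | $\widetilde O(d)$ |
| | **Lower bound (this work)** | $\Omega(T/\log T)$ | $\le cd^2/\log^4T$ |

*Table 1: Bounds on the unit ball of $\mathbb R^d$. Appendix D specializes the cited swap regret and calibration methods to this setting.*

**Swap regret and its relaxations.** Farina and Pipis (2023) gave an efficient algorithm for linear swap regret in sequential games. For general convex sets, Anagnostides et al. (2026) proved a lower bound of $\Omega(d\sqrt T)$, with no restriction on memory. For unrestricted swaps, Dagan et al. (2024) and Peng and Rubinstein (2024) proved nearly linear lower bounds using adversaries that traverse a tree. Daskalakis et al. (2024) transferred such a bound to convex sets through a random embedding. We take the use of a tree of time scales from these works. Their bounds apply when the deviation class is too large to learn in $T$ rounds. Our class can be learned in $O(d/\epsilon^2)$ rounds, so the obstacle must come from memory.

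**Calibration.** Peng (2025) and Fishelson et al. (2025) obtained calibration against all bounded tests in high dimensions, after a number of rounds exponential in $\mathrm{poly}(1/\epsilon)$. Their forecasters mix averages over several time scales, an idea that Algorithm 1 also uses. Restricting the tests to low-degree polynomials was proposed by Gopalan et al. (2022). We consider a Euclidean version with affine tests.

**Learning with bounded memory.** Raz (2016) showed that learning parities needs quadratic memory or exponentially many samples. Superlinear memory requirements are also known for regression (Sharan et al., 2019), convex optimization (Marsden et al., 2022) and feasibility problems (Blanchard, 2024). As in the last two works, our instance hides a random matrix that is too large to store. Memory–regret tradeoffs for experts were studied by Srinivas et al. (2022), Peng and Zhang (2023) and Peng and Rubinstein (2023). There, nearly linear memory suffices for the optimal rate. We know of no earlier superlinear memory lower bound for linear swap regret or affine calibration.

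## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $T\ge2$. A sequence $g_1,\dots,g_T\in\mathbb B$ is fixed in advance. In round $t$, the learner chooses $x_t\in\mathbb B$ and then observes $g_t$.

A *learner with $M$ bits* has a state $\sigma_t\in\{0,1\}^M$ and a random seed $\xi$, which is independent of the sequence. The initial state depends only on $\xi$, and
$$
x_t=X_t(\sigma_t,\xi),\qquad \sigma_{t+1}=U_t(\sigma_t,g_t,\xi)
$$
for arbitrary measurable maps $X_t,U_t$. Thus the clock, the seed and all workspace within a round are free.

We consider two objectives. In the first, $x_t$ is an action with payoff $\langle g_t,x_t\rangle$. Let $\Phi$ be the set of affine maps $\phi$ with $\phi(\mathbb B)\subseteq\mathbb B$. The *linear swap regret* is
$$
\mathrm{Reg}(T):=\sup_{\phi\in\Phi}\sum_{t=1}^T\langle g_t,\phi(x_t)-x_t\rangle .
$$
In the second, $x_t$ is a forecast of $g_t$. The *affine calibration error* is
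$$
\mathrm{Cal}(T):=\sup_{\|W\|\le1,\ |b|\le1}\ \sum_{t=1}^T\langle g_t-x_t,\,Wx_t+b\rangle .
$$
We write $\mathrm{Reg}^*(d,T,M)$ and $\mathrm{Cal}^*(d,T,M)$ for the minimax values. These are the infimum over learners with $M$ bits, of the supremum over sequences, of the expectation over $\xi$. Both are nonincreasing in $M$.

**Notation.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Euclidean projection onto a convex set $\mathcal K$ is $\Pi_{\mathcal K}$. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(dT)$. Information is measured in nats. Throughout,
$$
D:=\lceil\log_2T\rceil,\qquad \mu:=\frac1{6D},\qquad c:=10^{-9}.
$$
We have not optimized the constants.

## 3 Overview of Techniques

We describe the three ideas behind the lower bounds.

**Reduction to a Single Deviation.** Let $\Lambda=\mu I+J$, where $J$ is antisymmetric and $\|J\|\le2$. Since $Jx$ is orthogonal to $x$, the map $x\mapsto x-\frac\mu5\Lambda^\top x$ shrinks the ball by a factor $1-\Omega(\mu^2)$. This leaves room to add an offset of length $\Omega(\mu^2)$. The shrinking changes the payoff by $-\frac\mu5\langle x_t,\Lambda g_t\rangle$.

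Suppose that the learner cannot correlate $x_t$ with $\Lambda g_t$, and that $g_t$ has a constant bias in some direction $u$. Then the shrinking costs nothing, and an offset along $u$ earns $\Omega(\mu^2)$ per round. So we need a persistently biased sequence that looks like noise after multiplication by $\Lambda$.

**Cancellation across Time Scales.** We divide the coordinates into $D+1$ blocks. Block $h$ changes on a time scale of about $2^{D-h}$ rounds, and $J$ couples adjacent blocks. Each block displays a sum of Gaussian vectors, some shared with its slower neighbor and some with its faster neighbor. The two neighbors enter $\Lambda$ with opposite signs.

We choose the variances so that block $h$ of the transformed sequence is exactly independent of the past of block $h$. The term $\mu I$ forces the variances to grow by a factor $1+O(\mu)$ per level. This is why $\mu$ has order $1/\log T$.

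**Hiding the Coupling by Rotations.** The past of the *other* blocks is still informative. We therefore rotate each block by an independent orthogonal matrix, fixed for all time. The deviation knows these matrices, but the learner cannot store them.

That fact alone would not suffice. A learner could keep one vector in memory and gradually estimate its image under a rotation from a long stream of examples. Our construction prevents this because each rotation acts on only one time scale. From the first appearance of a relevant vector until the round in which it matters, the learner sees that rotation applied to at most eight vectors.

## 4 Main Results for Linear Swap Regret

In this section, we present the hard sequence and the resulting lower bound.

### 4.1 The Hard Sequence

Let $n:=\lfloor d/(D+1)\rfloor$. Divide the first $n(D+1)$ coordinates into blocks $0,\dots,D$ of size $n$. All vectors constructed below vanish on the remaining coordinates.

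**The tree.** Take a complete binary tree of depth $D$, with root $\varnothing$ and leaves $1,\dots,2^D$ from left to right. An internal node $v$ has left child $v0$ and right child $v1$. Let $I_v$ be the interval of leaves below $v$. Define $\kappa_\varnothing=\mu$, and $\kappa_v=1+\mu$ for $v\ne\varnothing$. Assign weights by
$$
s_\varnothing=\frac12,\qquad s_{v1}=\frac{\kappa_v s_v}{1-\mu},\qquad s_{v0}=\frac{s_{v1}}{1-\mu}. \tag{1}
$$
Draw independent vectors $z_v\sim N(0,\frac{s_v}{n}I_n)$ for all nodes $v$.

**The sequence.** Fix a round $t$ and a level $h$, and let $v$ be the depth-$h$ ancestor of leaf $t$. Set
$$
y_h(t):=\begin{cases}
z_v+z_{v0}+z_{v1}, & h<D,\ t\in I_{v0},\\
z_v+z_{v1}, & h<D,\ t\in I_{v1},\\
z_v, & h=D.
\end{cases} \tag{2}
$$
Independently of the $z_v$, draw independent Haar-distributed orthogonal matrices $O_0,\dots,O_D\in\mathbb R^{n\times n}$. For $t\le T$, define
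$$
G_t:=\big(O_0y_0(t),\dots,O_Dy_D(t)\big),\qquad g_t:=\Pi_{\mathbb B}(G_t).
$$

**The hidden map.** Let $S$ be the $d\times d$ matrix whose $(h,h-1)$ block is $O_hO_{h-1}^\top$ for $1\le h\le D$, with all other entries zero. Set
$$
J:=S-S^\top,\qquad \Lambda:=\mu I+J,\qquad u:=\Big(\frac{O_0z_\varnothing}{|z_\varnothing|},0,\dots,0\Big).
$$
Then $J^\top=-J$, $\|J\|\le2$, $\|\Lambda\|\le3$ and $|u|=1$. The following proposition, proved in Appendix B, contains everything else that we need about the construction.

**Proposition 1.** *Suppose that $d\le M\le cd^2/D^4$. For every learner with $M$ bits and every $t\le T$,*
$$
\mathbb E\langle g_t,u\rangle\ge\frac12\qquad\text{and}\qquad \mathbb E\langle x_t,\Lambda g_t\rangle\le\frac{\mu}{40}.
$$

### 4.2 Theoretical Guarantee

**Theorem 1.** *If $d\le M\le cd^2/D^4$, then*
$$
\mathrm{Reg}^*(d,T,M)\ge\frac{T}{800D^2}.
$$

The proof is in Appendix C. For comparison, the known algorithms give the following bounds in our memory model.

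**Proposition 2.** *There are deterministic learners with*

1. *$O(d^2\log(dT))$ bits and $\mathrm{Reg}(T)=O(\sqrt{dT})$ (Gordon et al., 2008);*
2. *$O(d\log^2(dT))$ bits and $\mathrm{Reg}(T)=O(T\log\log T/\log T)$ (Dagan et al., 2024; Peng and Rubinstein, 2024).*

We now discuss the consequences of Theorem 1.

**Memory optimality.** Fix $a\ge0$ and $\alpha\in(0,1]$, and suppose that a learner guarantees expected regret $O(d^aT^{1-\alpha})$. At $T=\lceil d^{(a+1)/\alpha}\rceil$ this is $O(T/d)$, which is less than $T/(800D^2)$ for large $d$. The learner therefore uses $\Omega(d^2/\log^4d)$ bits. By Proposition 2, $O(d^2\log d)$ bits give regret $O(\sqrt{dT})$ at this horizon.

**Memory versus rounds.** Suppose that $d\le M\le c\epsilon^2d^2$ and $\mathrm{Reg}^*(d,T,M)\le\epsilon T$. If $D<1/(30\sqrt\epsilon)$, then Theorem 1 applies and gives a contradiction. Hence
$$
T\ge2^{1/(30\sqrt\epsilon)-1}.
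$$
For example, take $\epsilon=d^{-0.1}$. With $\widetilde O(d^2)$ bits, $O(d^{1.2})$ rounds suffice. With $cd^{1.8}$ bits, $2^{\Omega(d^{0.05})}$ rounds are necessary.

**Other action sets.** The bound is stable under small changes of the action set. For any convex body $\mathcal X$ with $(1-\mu^2/20)\mathbb B\subseteq\mathcal X\subseteq\mathbb B$, it holds with $1800$ in place of $800$, where the deviations are the affine maps of $\mathcal X$ into itself (Appendix C). In particular, it holds for polytopes that approximate the ball.

## 5 Main Results for Affine Calibration

For calibration, the same sequence gives a lower bound that is tight up to a constant.

### 5.1 Algorithm

The matching forecaster stores one vector. Its rounding to finite precision is specified in Appendix D.

> **Algorithm 1: Averaging at a random rate**
>
> 1. Set $H=\lceil\frac12\log_2T\rceil$ and $x_1=0$.
> 2. Draw $j$ uniformly from $\{1,\dots,H\}$, and set $\alpha=2^{-j}$.
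> 3. For $t=1,\dots,T$: forecast $x_t$, observe $g_t$, and set $x_{t+1}=(1-\alpha)x_t+\alpha g_t$.

The forecast retains the frequencies of the sequence below $\alpha$, and the residual $g_t-x_t$ retains those above $\alpha$. A linear test can correlate the two only through frequencies near $\alpha$. For a random dyadic $\alpha$, these carry on average an $O(1/\log T)$ fraction of the energy.

### 5.2 Theoretical Guarantee

**Theorem 2.** *There is a universal constant $C$ such that, whenever $Cd\log(dT)\le M\le cd^2/D^4$,*
$$
\frac{T}{80D}\ \le\ \mathrm{Cal}^*(d,T,M)\ \le\ \frac{12T}{\log_2T}+4\sqrt T+4 .
$$
*Algorithm 1 attains the upper bound with $O(d\log(dT))$ bits.*

The lower bound is proved in Appendix C and the upper bound in Appendix D.1. Throughout this range, additional memory improves the error by at most a constant factor. Slightly above it the rate becomes polynomial, by the fixed-point method of Kakade and Foster (2004) and Vovk et al. (2005).

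**Proposition 3.** *There is a deterministic learner with $O(d^2\log(dT))$ bits and $\mathrm{Cal}(T)=O(\sqrt{dT})$.*

## 6 Conclusions

We have shown that polynomial rates for linear swap regret and affine calibration on the Euclidean ball require nearly quadratic memory. Below that threshold the average error decays only polylogarithmically, and for calibration we have identified the exact rate.

Some gaps remain. The memory threshold is determined only up to logarithmic factors. Below it, linear swap regret lies between $T/\log^2T$ and $T\log\log T/\log T$. Finally, our argument uses the rotations of the ball, and it gives no quadratic lower bound for ordinary swap regret on the simplex.

## Appendix A: Technical Lemmas

The first lemma is a standard conversion from information to bias (see, e.g., Russo and Zou, 2016).

**Lemma 1.** *Let $Q$ be the uniform distribution on the unit sphere of $\mathbb R^m$, where $m\ge1$. Every distribution $P$ on this sphere with mean $p$ satisfies $\mathrm{KL}(P\|Q)\ge m|p|^2/2$.*

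*Proof.* For $\theta\sim Q$, the odd moments of $\theta_1$ vanish, and
$$
\mathbb E\theta_1^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.
$$
Hence $\mathbb E_Q e^{\langle a,\theta\rangle}\le e^{|a|^2/(2m)}$ for every $a$. The Donsker–Varadhan inequality gives $\mathrm{KL}(P\|Q)\ge\langle a,p\rangle-|a|^2/(2m)$. Take $a=mp$. ∎

The next two lemmas show that a short description of a rotation, even with a few exact examples, says little about its action on a new vector. In both, $O$ is a Haar-distributed orthogonal $n\times n$ matrix, and $\sigma$ is a function of $O$ taking at most $2^M$ values.

**Lemma 2.** *Let $e=(e_1,\dots,e_n)$ be a uniformly random orthonormal basis, independent of $O$. For $0\le k<n$,*
$$
a_k:=\mathbb E\,\big|\mathbb E[Oe_{k+1}\mid e,\sigma,Oe_1,\dots,Oe_k]\big|^2\le\frac{3M}{(n-k)^2}.
$$

*Proof.* Remove $Oe_1$ from the conditioning in $a_{i+1}$. By Jensen's inequality this cannot increase its value. By exchangeability of the basis vectors, the result equals $a_i$. Hence $a_0\le a_1\le\dots\le a_{n-1}$.

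Given $e$ and $Oe_1,\dots,Oe_i$, the vector $Oe_{i+1}$ is uniform on the unit sphere of a subspace of dimension $n-i$. Apply Lemma 1 to its law after conditioning also on $\sigma$. This gives
$$
I(\sigma;Oe_{i+1}\mid e,Oe_1,\dots,Oe_i)\ge\frac{(n-i)a_i}{2}.
$$
By the chain rule, the left sides sum to at most the entropy of $\sigma$. Therefore
$$
M\ln2\ \ge\ \sum_{i=k}^{n-1}\frac{(n-i)a_i}{2}\ \ge\ \frac{(n-k)^2a_k}{4}.
$$
The claim follows because $4\ln2<3$. ∎

**Lemma 3.** *Let $0\le k<n$, and let $Z$ be independent of $O$. Let $y_1,\dots,y_k,w\in\mathbb R^n$ be functions of $Z$. Assume that the matrix $[y_1,\dots,y_k,w]$ has i.i.d. centered Gaussian rows, and that $\mathbb E\langle w,y_i\rangle=0$ for every $i$. Let $\mathcal F$ be generated by $(Z,\sigma,Oy_1,\dots,Oy_k)$. Then*
$$
\mathbb E\,\big|\mathbb E[Ow\mid\mathcal F]\big|^2\le\Big(\frac kn+\frac{3M}{(n-k)^2}\Big)\,\mathbb E|w|^2 .
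$$

*Proof.* The bound increases with $k$. So we may successively discard each $y_i$ that is a fixed linear combination of the remaining ones. We may also assume $\mathbb E|w|^2>0$. By Gaussianity, $w$ is independent of $(y_1,\dots,y_k)$, and the $k+1$ vectors are linearly independent almost surely.

Gram–Schmidt orthogonalization gives
$$
[y_1,\dots,y_k,w]=[e_1,\dots,e_{k+1}]\,R,
$$
where $R$ is upper triangular with positive diagonal. By rotation invariance, the frame $(e_1,\dots,e_{k+1})$ is uniform and independent of $R$. Write $w=w_\parallel+re_{k+1}$, where $r=R_{k+1,k+1}$ and $w_\parallel$ lies in the span of the $y_i$. Since $w$ is isotropic and independent of that span, $\mathbb E|w_\parallel|^2=\frac kn\mathbb E|w|^2$.

The vector $Ow_\parallel$ is $\mathcal F$-measurable and orthogonal to $Oe_{k+1}$. Hence
$$
\big|\mathbb E[Ow\mid\mathcal F]\big|^2=|w_\parallel|^2+r^2\,\big|\mathbb E[Oe_{k+1}\mid\mathcal F]\big|^2 .
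$$
The field $\mathcal F$ is also generated by $(Z,\sigma,Oe_1,\dots,Oe_k)$. As $Z$ is independent of $O$, the last conditional expectation is a function of the frame, $\sigma$ and $Oe_1,\dots,Oe_k$ alone. It is therefore independent of $r$, and its second moment is $a_k$. Now use Lemma 2 and $\mathbb Er^2\le\mathbb E|w|^2$. ∎

## Appendix B: Proof of Proposition 1

The proof has three steps:

1. We bound the norm and the bias of the sequence.
2. We verify the cancellation within each block.
3. We apply Lemma 3 to each rotation and sum over the blocks.

The assumption $d\le M\le cd^2/D^4$ implies $d\ge10^9D^4$. Consequently,
$$
n\ge\frac d{4D}\ge10^8,\qquad \frac1{\sqrt n}\le\frac{\sqrt M}{n}\le\frac{4\sqrt c}{D}. \tag{3}
$$

**Additional notation.** Set $y_{-1}(t)=y_{D+1}(t)=0$ and
$$
w_h(t):=\mu y_h(t)+y_{h-1}(t)-y_{h+1}(t).
$$
By the definition of $\Lambda$, block $h$ of $\Lambda G_t$ equals $O_hw_h(t)$. We write $x_{t,h}$ for block $h$ of $x_t$.

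### B.1 Norm and Bias

**Lemma 4.** *For every $t\le T$, we have $\mathbb E|G_t|^2\le1$, $\ \mathbb E|G_t-g_t|\le n^{-1/2}$ and $\mathbb E\langle g_t,u\rangle\ge1/2$.*

*Proof.* By (1), a child of the root has weight at most $\frac\mu2(1-\mu)^{-2}$. Each further level multiplies the weight by at most $(1+\mu)(1-\mu)^{-2}\le(1-\mu)^{-3}$. Since $(1-\mu)^{3D}\ge1-3D\mu=1/2$, every node other than the root has $s_v\le\mu$.

Over all $h$, the expressions (2) contain the root once and at most $3D$ other terms. Thus $\mathbb E|G_t|^2\le\frac12+3D\mu=1$.

Next, $|G_t|^2=\sum_h|y_h(t)|^2$ is a sum of $n$ i.i.d. variables, one for each coordinate of the $z_v$. Each is the squared norm of a centered Gaussian vector whose covariance has trace at most $1/n$, so each has variance at most $2/n^2$. Therefore
$$
\mathbb E|G_t-g_t|=\mathbb E(|G_t|-1)_+\le\tfrac12\,\mathbb E(|G_t|^2-1)_+\le\tfrac12\sqrt{\mathrm{Var}(|G_t|^2)}\le n^{-1/2}.
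$$

Finally, $y_0(t)-z_\varnothing$ is centered and independent of $z_\varnothing$. Hence
$$
\mathbb E\langle G_t,u\rangle=\mathbb E|z_\varnothing|\ge n^{-1/2}\,\mathbb E\|z_\varnothing\|_1=\pi^{-1/2}.
$$
By (3), $\mathbb E\langle g_t,u\rangle\ge\pi^{-1/2}-n^{-1/2}\ge1/2$. ∎

### B.2 Cancellation within a Block

**Lemma 5.** *For every $h$ and all $t'<t$, we have $\mathbb E\langle w_h(t),y_h(t')\rangle=0$.*

*Proof.* Let $v$ be the depth-$h$ ancestor of $t$.

Suppose first that $t'\notin I_v$. Every node appearing in $y_h(t')$ has an interval that ends before $t$. By (2), every node appearing in any $y_j(t)$ has an interval that ends at or after $t$. So $w_h(t)$ and $y_h(t')$ have no node in common, and the claim holds. This covers the case $h=D$ entirely.

Now let $t'\in I_v$, so that $h<D$. Only the coefficients of $z_v,z_{v0},z_{v1}$ in $w_h(t)$ matter. Of these three vectors, $y_{h-1}(t)$ contains exactly $z_v$ when $h\ge1$. The vector $y_{h+1}(t)$ contains exactly the child whose interval includes $t$.

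*Case 1: $t\in I_{v1}$.* The relevant part of $w_h(t)$ is $\kappa_vz_v-(1-\mu)z_{v1}$. Both possible forms of $y_h(t')$ contain $z_v$ and $z_{v1}$ with coefficient one. By (1),
$$
\mathbb E\langle w_h(t),y_h(t')\rangle=\kappa_vs_v-(1-\mu)s_{v1}=0 .
$$

*Case 2: $t\in I_{v0}$.* Then $t'\in I_{v0}$ as well, so $y_h(t')=z_v+z_{v0}+z_{v1}$. The relevant part of $w_h(t)$ is $\kappa_vz_v-(1-\mu)z_{v0}+\mu z_{v1}$. By (1),
$$
\mathbb E\langle w_h(t),y_h(t')\rangle=\kappa_vs_v-(1-\mu)s_{v0}+\mu s_{v1}=(1-\mu)s_{v1}-s_{v1}+\mu s_{v1}=0 .
$$
This proves the lemma. ∎

### B.3 Using the Memory Bound

Define $\delta:=\big(8/n+3M/(n-8)^2\big)^{1/2}$.

**Lemma 6.** *For every $h$ and every $t\le T$,*
$$
\mathbb E\langle x_{t,h},O_hw_h(t)\rangle\le\delta\,\big(\mathbb E|x_{t,h}|^2\big)^{1/2}\big(\mathbb E|w_h(t)|^2\big)^{1/2}.
$$

*Proof.* We choose an earlier round $\tau$ and a collection $Z$ of Gaussian vectors.

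- If $h\ge2$, let $p$ be the depth-$(h-2)$ ancestor of $t$. Let $\tau=\min I_p$, and let $Z$ consist of the $z_v$ for all strict descendants $v$ of $p$.
- If $h\le1$, let $\tau=1$, and let $Z$ consist of all the $z_v$.

Let $\Xi$ consist of the seed $\xi$, the matrices $O_j$ with $j\ne h$, and the $z_v$ outside $Z$. Then $\Xi$, $Z$ and $O_h$ are independent. Fix a value of $\Xi$. We check the conditions of Lemma 3 with $O=O_h$.

*The state $\sigma_\tau$ is a function of $O_h$ alone.* This is immediate if $\tau=1$. Otherwise, note that a non-root vector $z_v$ appears in $G_{t'}$ only if $t'$ lies in the interval of the parent of $v$. For a strict descendant of $p$, that interval is contained in $I_p$. So $G_1,\dots,G_{\tau-1}$ do not involve $Z$, and neither does $\sigma_\tau$.

*The rotation $O_h$ is applied to at most eight vectors during rounds $\tau,\dots,t-1$.* These rounds meet the intervals of at most four nodes of depth $h$. On each such interval, $y_h$ takes at most two forms. Call the resulting vectors $y^1,\dots,y^k$, where $k\le8$.

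*These vectors and $w_h(t)$ are functions of $Z$.* This is immediate for $h\le1$. For $h\ge2$, they involve only nodes below $p$ of depth at least $h-1$. They are fixed linear combinations of the $z_v$, so the matrix $[y^1,\dots,y^k,w_h(t)]$ has i.i.d. centered Gaussian rows. By Lemma 5, $\mathbb E\langle w_h(t),y^i\rangle=0$ for every $i$.

Let $\mathcal F$ be generated by $(Z,\sigma_\tau,O_hy^1,\dots,O_hy^k)$. For our fixed $\Xi$, it determines every block of $G_\tau,\dots,G_{t-1}$. It therefore determines $g_\tau,\dots,g_{t-1}$, then $\sigma_t$, and finally $x_t$. By Cauchy–Schwarz and Lemma 3,
$$
\begin{aligned}
\mathbb E\big[\langle x_{t,h},O_hw_h(t)\rangle\mid\Xi\big]
&=\mathbb E\big[\langle x_{t,h},\,\mathbb E[O_hw_h(t)\mid\mathcal F,\Xi]\rangle\mid\Xi\big]\\
&\le\delta\,\big(\mathbb E[|x_{t,h}|^2\mid\Xi]\big)^{1/2}\big(\mathbb E|w_h(t)|^2\big)^{1/2}.
\end{aligned}
$$
Average over $\Xi$ and apply Jensen's inequality. ∎

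*Proof of Proposition 1.* The first inequality is part of Lemma 4. For the second, sum Lemma 6 over $h$. By Cauchy–Schwarz, $|x_t|\le1$, $\|\Lambda\|\le3$ and Lemma 4,
$$
\mathbb E\langle x_t,\Lambda G_t\rangle\le\delta\,\big(\mathbb E|x_t|^2\big)^{1/2}\big(\mathbb E|\Lambda G_t|^2\big)^{1/2}\le3\delta .
$$
Replacing $G_t$ by $g_t$ adds at most $3n^{-1/2}$. Since $n-8\ge n/2$, we have $\delta\le3n^{-1/2}+4\sqrt M/n$. Using (3),
$$
\mathbb E\langle x_t,\Lambda g_t\rangle\le\frac{12}{\sqrt n}+\frac{12\sqrt M}{n}\le\frac{96\sqrt c}{D}\le\frac1{240D}=\frac\mu{40}.
$$
This completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

Fix a learner with $M$ bits. It suffices to bound its expected performance on the random sequence of Section 4.1. That sequence is independent of the seed, so some realization attains at least the same expectation over $\xi$.

### C.1 Proof of Theorem 1

Let $W:=I-\frac\mu5\Lambda^\top=(1-\frac{\mu^2}5)I+\frac\mu5J$. Since $\langle x,Jx\rangle=0$ and $\|J\|\le2$,
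$$
\|W\|^2\le\Big(1-\frac{\mu^2}5\Big)^2+\frac{4\mu^2}{25}\le1-\frac{\mu^2}5 .
$$
Hence $\|W\|\le1-\mu^2/10$, and the map $\phi(x):=Wx+\frac{\mu^2}{10}u$ belongs to $\Phi$. By Proposition 1, in every round,
$$
\mathbb E\langle g_t,\phi(x_t)-x_t\rangle=\frac{\mu^2}{10}\,\mathbb E\langle g_t,u\rangle-\frac\mu5\,\mathbb E\langle x_t,\Lambda g_t\rangle\ge\frac{\mu^2}{20}-\frac{\mu^2}{200}=\frac1{800D^2}.
$$
The map $\phi$ does not depend on $t$, so summing over the rounds proves the theorem. ∎

For an action set with $(1-\mu^2/20)\mathbb B\subseteq\mathcal X\subseteq\mathbb B$, use the offset $\frac{\mu^2}{20}u$. The resulting map sends $\mathbb B$ into $\mathcal X$, and it gains at least $\mu^2/40-\mu^2/200=1/(1800D^2)$ per round.

### C.2 Proof of the Lower Bound in Theorem 2

The test $\psi(x):=\frac13(\mu u-\Lambda^\top x)$ is admissible because $\|\Lambda\|\le3$. We have $\langle x,\Lambda^\top x\rangle=\mu|x|^2$ and $|x|^2-\langle x,u\rangle\ge-1/4$. Therefore
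$$
\langle g_t-x_t,\psi(x_t)\rangle\ge\frac13\Big(\mu\langle g_t,u\rangle-\langle x_t,\Lambda g_t\rangle-\frac\mu4\Big).
$$
By Proposition 1, the right side has expectation at least $\frac\mu3(\frac12-\frac1{40}-\frac14)=\frac1{80D}$. Sum over $t$. ∎

## Appendix D: Proofs of the Upper Bounds

After every update, we round each stored entry toward zero to a multiple of $1/(dT^2)$. Rounding does not increase the Euclidean or Frobenius norm. It moves a vector in $\mathbb R^d$ by at most $T^{-2}$, and a $d\times(d+1)$ matrix by at most $2T^{-2}$. All stored entries below are bounded by a polynomial in $dT$, so each takes $O(\log(dT))$ bits. We write $\bar x:=(x,1)\in\mathbb R^{d+1}$.

### D.1 Proof of the Upper Bound in Theorem 2

First ignore rounding. Set $g_t=0$ outside $\{1,\dots,T\}$ and $x_t=0$ for $t\le1$, and continue the recursion for all $t>T$. With $\hat g(\omega)=\sum_tg_te^{-i\omega t}$, we have
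$$
\hat x(\omega)=A_\alpha(\omega)\hat g(\omega),\qquad A_\alpha(\omega):=\frac{\alpha}{e^{i\omega}-1+\alpha}.
$$
By Parseval's identity, for every $W$ with $\|W\|\le1$,
$$
\sum_{t\in\mathbb Z}\langle g_t-x_t,Wx_t\rangle\le\frac1{2\pi}\int_{-\pi}^{\pi}|1-A_\alpha(\omega)|\,|A_\alpha(\omega)|\,|\hat g(\omega)|^2\,d\omega=:E_\alpha .
$$
Let $q=|e^{i\omega}-1|$. Since $\alpha\le1/2$, for $q>0$ we have
$$
|1-A_\alpha|\,|A_\alpha|=\frac{\alpha q}{\alpha^2+(1-\alpha)q^2}\le\min\Big\{\frac q\alpha,\frac{2\alpha}q\Big\}.
$$
The dyadic values $\alpha\ge q$ contribute at most $2$ in total, and those with $\alpha<q$ contribute at most $4$. Thus $\sum_{j=1}^HE_{2^{-j}}\le6\sum_t|g_t|^2\le6T$.

Removing the terms with $t>T$ changes the sum by at most $\sum_{t>T}|x_t|^2\le1/\alpha$. The constant part of the test contributes at most
$$
\Big|\sum_{t=1}^T(g_t-x_t)\Big|=\frac{|x_{T+1}|}{\alpha}\le\frac1\alpha .
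$$
Hence $\mathrm{Cal}(T)\le E_\alpha+2/\alpha$. Since $1/\alpha\le2\sqrt T$, averaging over $j$ gives
$$
\mathbb E\,\mathrm{Cal}(T)\le\frac{6T}H+4\sqrt T\le\frac{12T}{\log_2T}+4\sqrt T .
$$
Rounding moves each forecast by at most $1/T$. Each summand of $\mathrm{Cal}(T)$ is $4$-Lipschitz in $x_t\in\mathbb B$, so rounding adds at most $4$. ∎

### D.2 Proof of Proposition 2

Both arguments are those of the cited papers. We include them to account for finite precision.

**Quadratic memory.** Identify an affine map with its matrix $[W,b]$. The set $\Phi$ is compact and convex. Its elements satisfy $\|W\|\le1$ and $|b|\le1$, so they have Frobenius norm at most $\sqrt{2d}$.

Store a matrix $\Theta_t$, starting from zero. Let $\phi_t=\Pi_\Phi(\Theta_t)$, and play a fixed point $x_t\in\mathbb B$ of $\phi_t$. With $\eta=\sqrt{d/T}$, let $\Theta_{t+1}$ be the rounding of $\phi_t+\eta g_t\bar x_t^\top$.

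Fix $\phi\in\Phi$. Before rounding, the new matrix is within $5\sqrt d$ of $\phi$. Projection is nonexpansive and $\phi_t(x_t)=x_t$, so
$$
\|\phi_{t+1}-\phi\|_F^2\le\|\phi_t-\phi\|_F^2-2\eta\langle g_t,\phi(x_t)-x_t\rangle+2\eta^2+24\sqrt d\,T^{-2}.
$$
Summing over $t$ gives $\mathrm{Reg}(T)\le11\sqrt{dT}$.

**Nearly linear memory.** Let $K=D^2$ and $L=\lfloor\log_K\sqrt T\rfloor$. We may assume that $T$ is large enough that $K\ge2$ and $L\ge1$. Disregard fewer than $K^L\le\sqrt T$ final rounds, so that the horizon is a multiple of $K^L$. This costs at most $2\sqrt T$.

For $0\le j\le L$, divide time into consecutive intervals of length $K^j$. Let $V_j$ be the sum of $|\sum_{t\in I}g_t|$ over these intervals $I$. For $j\ge1$, learner $j$ restarts projected gradient ascent from zero on each such interval. It updates once every $K^{j-1}$ rounds, using the mean of $g_t$ over those rounds and step size $K^{-1/2}$.

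Over $K$ steps with vectors in $\mathbb B$, gradient ascent has external regret at most $\sqrt K$ (Zinkevich, 2003). So learner $j$ has total payoff at least $V_j-T/\sqrt K$. Its action is constant on intervals of length $K^{j-1}$, so every deviation from it has payoff at most $V_{j-1}$.

Play the average of the $L$ actions. Affine maps commute with averaging, and therefore
$$
\mathrm{Reg}(T)\le\frac{V_0-V_L}{L}+\frac T{\sqrt K}+2\sqrt T=O\Big(\frac{T\log\log T}{\log T}\Big).
$$
Each learner stores an action and a running sum. Rounding moves its action by at most $2KT^{-2}$, which adds $O(1)$ to the regret. ∎

### D.3 Proof of Proposition 3

Store a matrix $R_t\in\mathbb R^{d\times(d+1)}$, starting from zero. By Brouwer's theorem, there is $x_t\in\mathbb B$ with $x_t=\Pi_{\mathbb B}(x_t+R_t\bar x_t)$. It satisfies $\langle R_t\bar x_t,g-x_t\rangle\le0$ for every $g\in\mathbb B$. Forecast $x_t$, and let $R_{t+1}$ be the rounding of $R_t+(g_t-x_t)\bar x_t^\top$.

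Then $\|R_{t+1}\|_F^2\le\|R_t\|_F^2+8$, and the accumulated rounding error is at most $2/T\le1$. Hence
$$
\Big\|\sum_{t=1}^T(g_t-x_t)\bar x_t^\top\Big\|_F\le\sqrt{8T}+1 .
$$
Every admissible test $[W,b]$ has Frobenius norm at most $\sqrt{d+1}$. By Cauchy–Schwarz, $\mathrm{Cal}(T)\le\sqrt{d+1}\,(\sqrt{8T}+1)$. ∎
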